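# A Short Proof for Budget Allocation Among Channels and Influencers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser divides a budget among media channels, and each unit spent on a channel buys one independent attempt to influence each of its customers. Alon, Gamzu and Tennenholtz proved that in this *source-side* model, greedy completion of all allocations to at most three channels yields a $(1-1/e)$-approximation, for arbitrary success probabilities and capacities.

We give a short, self-contained proof of their theorem, for the same algorithm. We split an optimal allocation into its three largest entries and the rest. Two of the three largest entries already give $2/3$ of the influence of all three. Giving up the remaining one frees enough budget for the greedy procedure to gain a $1-1/e$ fraction of what the rest adds. Since $2/3>1-1/e$, the theorem follows. The proof uses only allocations to two channels, and it never has to identify or pay for a blocked greedy step.

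**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Approximation algorithms, budget allocation, greedy algorithms

## 1. INTRODUCTION

A marketing channel may have little effect until a substantial sum is spent on it. A greedy planner must therefore weigh purchases of different sizes, and choose the one with the best return per unit. This rule is easy to analyze while every purchase of an optimal plan remains affordable. The difficulty comes near the end of the budget, when a valuable purchase may no longer fit.

The usual remedy, followed by Alon, Gamzu and Tennenholtz [1], is to guess the most *valuable* purchases of an optimal plan. One then locates the first optimal purchase that is blocked, and shows that the guesses make up for its loss. Our analysis departs from this scheme in two ways:

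1. **Size instead of value.** We take the guesses from the three *largest* purchases of the optimal plan. Omitting any one of these frees at least the cost of any purchase outside the three.

2. **A reserve instead of a loss.** The freed budget keeps all the smaller purchases affordable until the greedy procedure has gained what we need. Its guarantee therefore has no error term.

### 1.1 The influence model

An instance of the source-side model [1] consists of a bipartite graph $G=(S,T,E)$ of *sources* and *targets*, and a budget $B\in\mathbb N_+$. Each source $s$ comes with a capacity $c_s\in\mathbb N_+$ and an explicit list of probabilities $p^s_1,\dots,p^s_{c_s}$, which need not be monotone.

An *allocation* is an integer vector $x$ with $0\le x_s\le c_s$ for all $s$. It is *feasible* if $|x|=\sum_s x_s\le B$. Under $x$, source $s$ makes $x_s$ trials on each of its neighbors. The $i$th trial succeeds with probability $p^s_i$, and all trials are independent. The *influence* of $x$ is the expected number of targets on which some trial succeeds:

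$$f(x)=\sum_{t\in T}\Bigl(1-\prod_{s:\,(s,t)\in E}\ \prod_{i=1}^{x_s}(1-p^s_i)\Bigr).$$

We write OPT for the largest influence of a feasible allocation.

### 1.2 Our results

**The source-side theorem.** We reprove the main theorem of [1], their Theorem 1. It states that a deterministic polynomial-time algorithm, which enumerates allocations to at most $\ell$ sources and completes them greedily, achieves influence at least $(1-1/e)\cdot\mathrm{OPT}$. It is stated there for fixed $\ell\ge3$, and our proof covers every fixed $\ell\ge2$. The proof consists of a counting observation and one induction, and relies on no outside result. As noted in [1], the model contains maximum coverage, so no larger constant is attainable in polynomial time unless $\mathrm P=\mathrm{NP}$ [2].

**Submodular objectives.** The same argument reproves the known result [3, 7] that two guesses suffice for a nonnegative monotone submodular set function under one knapsack constraint. In both settings, our contribution is the proof and not a new algorithm or ratio.

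### 1.3 Related work

Greedy completion of three guesses is due to Khuller, Moss and Naor [6] for budgeted coverage, and to Sviridenko [10] for submodular functions. Soma et al. [9] extended the result of [1] to submodular functions on the integer lattice. Feldman, Nutov and Shoham [3], and independently Kulik, Schwartz and Shachnai [7], reduced the number of guesses to two. Jiang et al. [4] recently obtained the same ratio with quadratically many value queries, by a considerably longer argument.

The simplest earlier proof that we know is that of [3, Lemmas 4–6]. It applies to the present model if one treats "$k$ units on source $s$" as an item of cost $k$. It guesses the most valuable optimal pair, and distinguishes whether or not some optimal item ceases to fit during the run. If one does, it subtracts that item's value in the greedy recurrence, bounds this value by an exchange inequality, and offsets the loss against a surplus from the guessed pair. Our proof has no blocked item, no such case distinction and no loss to offset. A one-sentence count replaces the exchange inequality. Both proofs ultimately rest on the fact that $e<3$.

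The closest precursor of our argument is [7, Lemma 3.1]. There the guesses are chosen by value, and the costliest remaining optimal item is set aside, a device that also appears in [4, 12]. The last of the three cases in that proof ends with the same combination of $2/3$ and $1-1/e$ as ours. That proof also uses a piecewise exponential bounding function, a differential comparison lemma and the log-sum inequality. We need none of these, and we have not seen the guesses chosen among the three costliest items in earlier analyses.

Two other ingredients are classical. The geometric decay of the greedy deficit goes back to [8, 11], and fixing all random outcomes in advance is the technique of Kempe, Kleinberg and Tardos [5].

## 2. THE SOURCE-SIDE INFLUENCE MODEL

In this section, we describe the algorithm of [1] and prove its guarantee. It helps to imagine that all possible trials are carried out beforehand. Let $A(s,j)$ be the random set of targets on which one of the first $j$ trials of $s$ succeeds. These sets grow with $j$, and $A(s,0)=\emptyset$. For a random set $X\subseteq T$, write $\mu(X)=\mathbb E|X|$. Then

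$$f(x)=\mu(C(x)),\qquad\text{where } C(x)=\bigcup_{s\in S}A(s,x_s).$$

**Definition 1.** A *raise* increases one entry $x_s$ to a level $j$ with $x_s<j\le c_s$. Its *cost* is $j-x_s$. Its *gain* is the resulting increase in $f$, namely $\mu(A(s,j)\setminus C(x))$. Its *rate* is its gain divided by its cost.

### 2.1 The algorithm

Fix $\ell\ge2$. A *seed* is a feasible allocation with at most $\ell$ nonzero entries. The algorithm completes every seed $y$ as follows and returns the best result, whose influence we denote by ALG. A raise of source $s$ is *available* if $y_s=0$ and the raise keeps the current allocation feasible.

> **Algorithm 1: Greedy completion of a seed $y$**
>
> 1. Set $x\leftarrow y$.
> 2. While some raise is available, apply an available raise of maximum rate.
> 3. Return $x$.

Ties are broken arbitrarily. The pseudocode in [1] implements this rule with a list of candidate levels, deleting a level once it is reached or found unaffordable. An unaffordable level stays unaffordable as $x$ grows, so that list always contains every available raise.

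Let $N=\sum_s c_s$, the number of probabilities in the input. There are $O(N^\ell)$ seeds, and each completion makes at most $N$ raises, each chosen from at most $N$ candidates. The algorithm thus evaluates $f$ only $O(N^{\ell+2})$ times and runs in polynomial time.

### 2.2 Analysis

Let $b$ be an optimal allocation, and put $Z_s=A(s,b_s)$. We may assume that $|S|\ge3$, since otherwise $b$ is itself a seed. We split the optimum into two parts:

- The *head* consists of three sources with the largest entries $b_s$, with ties broken arbitrarily. Let $H$ be the union of their sets $Z_s$, and let $h=\mu(H)$.

- The *tail* $R$ consists of all other sources. Let $W=\bigl(\bigcup_{s\in R}Z_s\bigr)\setminus H$, let $w=\mu(W)$, and let $K=\sum_{s\in R}b_s$.

Since $C(b)$ is the disjoint union of $H$ and $W$, we have $\mathrm{OPT}=h+w$.

**Lemma 1.** *Some seed $y$, equal to $b$ on two head sources and zero elsewhere, has $f(y)\ge\frac23h$.*

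PROOF. Every target in $H$ belongs to $C(y)$ for at least two of the three choices of $y$, so their influences sum to at least $2h$. □

**Lemma 2.** *The greedy completion of this seed $y$ has influence at least $f(y)+(1-1/e)\,w$.*

PROOF. Influence never decreases, so we may assume that $w>0$, and hence that $K>0$. For the current allocation $x$, let $u=|x|-|y|$ be the budget spent greedily, and let $D=w-(f(x)-f(y))$ be the *deficit*. We must show that at some point $D\le w/e$. At the start,

$$D\le w\,e^{-u/K}. \tag{1}$$

We show that whenever (1) holds and $D>w/e$, the procedure makes another raise, after which (1) still holds. This suffices, because the procedure terminates.

The two assumptions give $u<K$. Let $m$ be the entry of $b$ at the head source omitted from $y$. Since $B\ge|b|=|y|+m+K$, more than $m$ units are unspent. Every tail source has $b_s\le m$, so *each tail source with $x_s<b_s$ has an available raise to level $b_s$.*

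As $W$ is disjoint from $C(y)\subseteq C(x)$, we have $\mu(W\cap C(x))\le f(x)-f(y)$. Therefore

$$D\le\mu(W\setminus C(x))\le\sum_{s\in R}\mu(Z_s\setminus C(x)). \tag{2}$$

The terms with $b_s=0$ vanish and $\sum_{s\in R}b_s=K$, so some $s\in R$ has $\mu(Z_s\setminus C(x))\ge b_sD/K>0$. This source has $x_s<b_s$, and raising it to $b_s$ is an available raise of rate at least $D/K$. Hence the procedure makes a raise of at least this rate. If its cost is $k$, the new deficit is at most

$$\Bigl(1-\frac kK\Bigr)D\le e^{-k/K}D\le w\,e^{-(u+k)/K},$$

which is (1) for the new allocation. □

Adding the two bounds gives the main theorem.

**Theorem 1.** *For every instance of the source-side model and every $\ell\ge2$, we have $\mathrm{ALG}\ge(1-1/e)\cdot\mathrm{OPT}$.*

PROOF. By Lemmas 1 and 2, and since $2/3>1-1/e$,

$$\mathrm{ALG}\ge\frac23\,h+\Bigl(1-\frac1e\Bigr)w\ge\Bigl(1-\frac1e\Bigr)\mathrm{OPT}.\qquad\square$$

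### 2.3 Discussion and extensions

**Other graph models.** The analysis uses only that the sets $A(s,j)$ start empty and grow with $j$. It therefore applies unchanged to both generalizations in [1, Subsection 2.3]: probability vectors attached to edges, and arbitrary directed graphs with self-loops (without propagation of influence).

**Submodular objectives.** The simplification does not depend on the coverage structure. Let $f$ be a nonnegative monotone submodular set function on items with positive costs, subject to one budget constraint. Seeds are now feasible sets of at most two items, and a raise adds one item.

Let $O$ be an optimal set, which has at least three items unless it is a seed. Let its head $H=\{1,2,3\}$ consist of its three costliest items. Put $R=O\setminus H$, $h=f(H)$ and $w=f(O)-h$. Lemma 1 holds because

$$f(\{1,2\})+f(\{1,3\})+f(\{2,3\})\ge h+f(\{1\})+f(\{2,3\})\ge2h.$$

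For the resulting pair $Y$, submodularity gives $w\le f(Y\cup R)-f(Y)$. The deficit of a current set $X\supseteq Y$ therefore satisfies

$$D\le f(X\cup R)-f(X)\le\sum_{s\in R}\bigl(f(X\cup\{s\})-f(X)\bigr).$$

This replaces (2). The rest of the proof is the same, with $b_s$ read as the cost of item $s$, and we recover the two-guess theorem of [3, 7].

**Fewer guesses.** For $\ell=1$, take a head of two sources. One of them has influence at least $h/2$, and the proof of Lemma 2 is unaffected, so $\mathrm{ALG}\ge\mathrm{OPT}/2$.

An example from [7], translated to this model, shows that the factor $1/2$ is tight. Take three sources with disjoint neighborhoods of sizes $M$, $M$ and $2$, where $M$ is large, and let $B=2M$. The first two have the probability vector $\langle0,\dots,0,1\rangle$ of length $M$, and the third has $\langle1\rangle$. Every completion funds the third source, so $\mathrm{ALG}\le M+2$, whereas $\mathrm{OPT}=2M$. Thus the assumption $\ell\ge2$ in Theorem 1 is necessary.

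## 3. CONCLUDING REMARKS

The source-side guarantee is the sum of two estimates: $2/3$ of the influence of the three largest optimal purchases, and $1-1/e$ of what the others add. The largest purchases matter because giving up one of them keeps all the smaller ones affordable for long enough. Our argument does not address the target-side model of [1]. It would be interesting to know whether a comparably short proof exists for an algorithm that, like that of [4], avoids enumerating pairs.
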